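# Large Sample Posterior Simulation by a Doubled EM Gradient Step

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The EM gradient algorithm replaces the M-step by one Newton step, and doubling that step is a familiar way of saving iterations. We show that, when the E-step is also replaced by a single imputation, the doubled algorithm samples approximately from the posterior distribution without any Metropolis test. We assume a fixed number of parameters, a large sample size $m$, a smooth and strictly concave complete data log-likelihood, non-singular missing information, approximately normal increments and a warm start. The observed likelihood need not be concave, and the model need not be identifiable. The posterior must lie essentially in a region where these conditions hold, and its Poincaré constant $\rho$ enters through $\tau=1+m\rho$. After $\tau m^{o(1)}$ iterations, and for any polynomial number of iterations thereafter, the total variation error is at most $\tau^{1/2}m^{-1/2+o(1)}$. For linear exponential families the factor $\tau^{1/2}$ improves to $\tau^{5/12}$ once the prior is multiplied by the determinant of the complete data information. An explicit adjustment gives the same improvement in general. The improved bound tends to 0 even when $\tau$ has order $m$, as it does when the data leave some parameters undetermined. The first bound survives if imputation is reduced to one sweep of a Markov chain with a spectral gap.

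*Keywords*: CONVERGENCE; DATA AUGMENTATION; NON-IDENTIFIABILITY; OVERRELAXATION; STOCHASTIC EM ALGORITHM

## 1. INTRODUCTION

Users of the EM algorithm (Dempster *et al.*, 1977) face three difficulties. The E-step may be intractable, the M-step may be intractable, and the final estimate carries no measure of uncertainty. Lange (1995) dealt with the second by taking a single Newton step on the function to be maximized. Following Redner and Walker (1984), he also multiplied the step by a constant $t$. He proved local convergence and local monotonicity for $0<t<2$, and reported that the end point $t=2$ performs well when much information is missing. He noted too that his algorithm, unlike EM, depends on the parameterization. The present paper gives both observations a statistical meaning. With imputed data, $t=2$ is the factor that turns the optimizer into a sampler, and in a linear exponential family the natural parameterization supplies the prior.

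Replacing the E-step by one imputation leads to the stochastic EM algorithm (Celeux and Diebolt, 1985) or, with Newton steps of decreasing length, to the method of Gu and Kong (1998). In regular models the stochastic EM iterates are asymptotically normal, but their spread is too small for inference (Wang and Robins, 1998; Nielsen, 2000). Data augmentation (Tanner and Wong, 1987) obtains the right spread by drawing the parameter from its complete data posterior. Ascolani *et al.* (2024) analysed versions in which that draw is a Metropolis step.

Two further lines of work are close to ours. Adler (1981) and Creutz (1987) observed that reflection about the mean preserves a normal conditional distribution, and this idea underlies what follows. Ahn *et al.* (2012), Mandt *et al.* (2017) and Negrea *et al.* (2023) tuned the subsampling noise of stochastic gradient methods to match a normal approximation to the posterior. We know of no earlier result showing that an optimizer driven by imputation reproduces the posterior when no normal approximation holds.

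To define the algorithm, write $Y$ for the observed data, $X$ for the complete data and $f(X|\theta)$ for the density of $X$. Given a log-prior $R(\theta)$, put
$$q_X(\theta)=\ln f(X|\theta)+R(\theta),\qquad J_X(\theta)=-d^2q_X(\theta),$$
and let $L(\theta)$ be the observed log-likelihood plus $R(\theta)$. At iteration $n$ we draw $X$ from its conditional distribution given $Y$ and $\theta^n$ and set
$$\theta^{n+1}=\theta^n+2J_X(\theta^n)^{-1}\,dq_X(\theta^n). \tag{1}$$
Replacing $J_X$ and $dq_X$ by their conditional expectations gives back the EM gradient algorithm with $t=2$. We shall also consider the adjusted update
$$\theta^{n+1}=\theta^n+2J_X(\theta^n)^{-1}\{dq_X(\theta^n)-d\ln\det J_X(\theta^n)\}. \tag{2}$$
There are three cases, each with a target distribution $\pi$ and an exponent $\alpha$.

| Case | Update | Restriction | Density of $\pi$ proportional to | $\alpha$ |
|---|---|---|---|---|
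| I | (1) | none | $e^{L}$ | $1/2$ |
| II | (1) | $J_X=J$ is free of $X$ | $e^{L}\det J$ | $5/12$ |
| III | (2) | none | $e^{L}$ | $5/12$ |

Case II covers linear exponential families. When $R=0$, the measure $\det J(\theta)\,d\theta$ is Laplace's uniform prior on the mean value parameter.

Our main result, proposition 7, concerns a fixed number of parameters and a large sample size $m$. It assumes that $q_X$ is smooth and strictly concave, that the missing information is non-singular, that one increment is nearly normal, and that $\pi$ puts negligible mass outside a region where these conditions hold. Let $\rho$ be the Poincaré constant of $\pi$ on that region, and put $\tau=1+m\rho$. If the initial law has polynomially bounded density relative to $\pi$, then in total variation
$$\|\operatorname{law}(\theta^n)-\pi\|\le \tau^{\alpha}m^{-1/2+o(1)} \tag{3}$$
from iteration $\tau m^{o(1)}$ until any fixed power of $m$.

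In a regular model $\tau$ is bounded. Along a ridge of the likelihood it has order $m$, and here the difficulty appears. Each iteration commits an error of order $m^{-1/2}$, and about $m$ iterations are needed to cross the ridge. The usual perturbation bound, error multiplied by mixing time (Mitrophanov, 2005), is then useless, and even $\alpha=1/2$ is not enough. We obtain $\alpha<1/2$ by showing that the leading error is a Hermite polynomial of degree 3, which later imputations erase unusually quickly.

Section 2 gives examples. Section 3 lists the assumptions and studies short runs of the algorithm. Section 4 proves inequality (3) and extends the bound with $\alpha=1/2$ to Markov chain imputation. Section 5 discusses what remains open.

## 2. EXAMPLES

### 2.1. *Normal Model*

Suppose that $q_X$ is quadratic with constant Hessian, that the imputed score is normal and that $L$ is a strictly concave quadratic. Choose coordinates centred at the maximum of $L$ in which $J_X=I$ and $-d^2L$ is diagonal. Consider a coordinate with fraction of missing information $\omega\in(0,1)$, so that its posterior variance is $1/(1-\omega)$. With a factor $t$ in place of 2, update (1) becomes
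$$\theta^{n+1}=\{1-t(1-\omega)\}\theta^n+t\sqrt{\omega}\,Z^n,$$
where the $Z^n$ are independent standard normal variables. The stationary variance is
$$\frac{1}{1-\omega}\cdot\frac{t\omega}{2-t+t\omega}.$$
Stochastic EM has $t=1$ and captures less than half of the posterior variance. The variance is correct if and only if $t=2$, whatever the value of $\omega$. The integrated autocorrelation time is then $\omega/(1-\omega)$, compared with $(1+\omega)/(1-\omega)$ for data augmentation.

If $\omega=0$, the doubled algorithm oscillates for ever. Some condition on the missing information is therefore unavoidable.

### 2.2. *Regular Models*

Suppose that $L$ has a local maximum $\hat\theta$ and that $-d^2L\ge cmI$ on a fixed ball about it, where $c>0$. Take this ball as the parameter domain. The inequality of Brascamp and Lieb (1976) gives $\rho\le1/(cm)$, so $\tau$ is bounded.

Under the conditions of Section 3, the iterates (1) are then within $m^{-1/2+o(1)}$ of the posterior after $m^{o(1)}$ iterations. By Laplace's approximation, they are equally close to the normal law with mean $\hat\theta$ and covariance $\{-d^2L(\hat\theta)\}^{-1}$. Their quantiles thus give the usual large sample intervals, although the observed information is never computed.

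### 2.3. *Coarsened Multinomial Data*

Let $m$ cases fall into cells $0,\ldots,k$ with probabilities $p_j\propto e^{\theta_j}$, where $\theta_0=0$. Case $i$ is known only to lie in a set $S_i$ of cells, so the log-likelihood is
$$L_0(p)=\sum_i\ln\sum_{j\in S_i}p_j .$$
Contingency tables with non-ignorable non-response have this form if the response indicator is included in the cell label. Typically $L_0$ is then constant along whole segments of the simplex.

We append $m$ wholly missing cases to make the missing information non-singular. We also append one missing normal observation, described in Section 3, to smooth the lattice of counts. Neither addition changes $L_0$. To keep the iterates from the boundary we use the vanishing penalty $R=-(\ln m)^{-1}\sum_j p_j^{-1}$.

Proposition 9 treats data that are compatible with an interior point of the simplex. It shows that the iterates (1) approach the posterior under the uniform prior on $p$. This includes the directions about which the data say nothing, where the prior never loses its influence.

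## 3. LOCAL BEHAVIOUR OF ALGORITHM

The parameter domain $U$ is an open convex subset of $\mathbb R^k$, with $k$ fixed. We condition on $Y$ throughout, and all other objects may vary with $m$. Each $q_x$ has four continuous derivatives, and $J_x$ is positive definite on $U$. We assume that conditional expectations given $\theta$ can be differentiated under the integral sign. Then $E(dq_X|\theta)=dL$, and the missing information satisfies (Louis, 1982)
$$V(\theta)=\operatorname{var}(dq_X|\theta)=\bar J(\theta)+d^2L(\theta),\qquad \bar J(\theta)=E(J_X|\theta).$$
A run that leaves $U$ is sent to an absorbing state, so our bounds include the probability of such a failure. Total variation distance means the largest difference in the probability of an event, and $*$ denotes transpose.

Fix a sequence $\kappa\ge\ln m$ with $\kappa=m^{o(1)}$, and put $\epsilon=m^{-1/2}$. We write $a\lesssim b$ if $a\le\kappa^Cb$ for all large $m$, with $C$ depending only on $k$. A quantity whose norm is $\lesssim b$ is written $O^*(b)$. A quantity is *negligible* if it is uniformly $O(m^{-D})$ for every $D$, and $\eta$ stands for any such quantity. Square roots and polynomial multiples of negligible quantities are negligible.

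Let $K$ be a set of diameter at most $\kappa$, and suppose that the set $K'$ of points within $1/\kappa$ of $K$ lies in $U$. Our conditions are as follows.

**(A1)** On $K'$, the first three derivatives of $L$, the matrix $\bar J$ and its first derivative have norms at most $\kappa m$. The eigenvalues of $\bar J$ and $V$ are at least $m/\kappa$.

**(A2)** For $\theta\in K$, the following hold outside an event of negligible conditional probability. The norms of $dq_X(\theta)-dL(\theta)$ and $J_X(\theta)-\bar J(\theta)$ are at most $\kappa\sqrt m$. The third and fourth derivatives of $q_X$ have norms at most $\kappa m$ within distance $1/\kappa$ of $\theta$.

**(A3)** For $\theta\in K'$, the law of the increment from $\theta$ is within total variation distance $\kappa m^{-2/5}(1+\epsilon|dL(\theta)|)$ of the normal law with mean $2\bar J^{-1}dL$ and covariance $4\bar J^{-1}V\bar J^{-1}$.

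**(A4)** The target $\pi$ is proper and gives negligible mass to $U\setminus K$. Under $\pi$ conditioned on $K$, every continuously differentiable $g$ satisfies $\operatorname{var}(g)\le\rho\,E|dg|^2$.

Condition (A2) follows from Rosenthal's inequality when the cases are independent and the derivatives concerned have bounded conditional moments of every order.

For condition (A4), recall that a log-concave law has Poincaré constant at most a universal multiple of the trace of its covariance matrix (Bobkov, 1999). Also, multiplying a density by a function with values in $[1,B]$ increases the constant by a factor of at most $B$. Hence $\tau\lesssim m$ whenever $K$ is convex and $L$ is concave on $K$.

Condition (A3) and the bound on $V$ can be secured by a *phantom observation*. This is a wholly missing normal vector with mean $\sigma^2\theta$ and covariance $\sigma^2I$. It leaves $L$ unchanged, adds $\sigma^2I$ to both $J_X$ and $V$, and adds independent normal noise of covariance $\sigma^2I$ to $dq_X$. Taking $\sigma^2=m/\kappa$ guarantees the lower bound on $V$. A smaller phantom, or none, suffices for condition (A3).

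*Proposition 1.* Assume condition (A1). Suppose that, apart from any phantom, $q_X$ is a sum of $O(m)$ conditionally independent terms. Suppose also that on $K'$ the first three derivatives of each term have third absolute moments at most $\kappa$. Then condition (A3) holds, with a power of $\kappa$ in place of $\kappa$, in each of the following situations:

(i) $J_X$ is free of $X$, and the characteristic function of $dq_X$ has modulus at most $(1+|\xi|^2)^{-m/\kappa}$ at every $\xi$;

(ii) $J_X$ is free of $X$, and there is a phantom with $\sigma\ge\kappa^4$;

(iii) there is a phantom with $\sigma\ge m^{2/5}$.

*Proof.* For $|\xi|\le\kappa^{-3}$, expanding the logarithm of each factor shows that $dq_X-dL$ has characteristic function $\exp\{-\xi^*V\xi/2+O(\kappa m|\xi|^3)\}$. This differs from $\exp(-\xi^*V\xi/2)$ by $O(\kappa m|\xi|^3e^{-m|\xi|^2/4\kappa})$. In all three situations both functions have negligible integrals over $|\xi|>\kappa^{-3}$.

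By Fourier inversion the two densities differ by $O^*(m^{-(k+1)/2})$ everywhere. The normal law has negligible mass outside the ball of radius $\kappa^2\sqrt m$, so the total variation distance is $\lesssim\epsilon$. This settles (i) and (ii), since there the adjustment in update (2) is a constant of size $O^*(1)$.

In situation (iii) write $dq_X=S+\sigma Z$, where $\sigma Z$ is the phantom score. Let $e$ be the adjustment, if any, and put $M=\bar JJ_X^{-1}-I$. By Chebyshev's inequality, $\|J_X-\bar J\|\le m/2\kappa$ except with probability $\lesssim 1/m$. Restricted to this event,
$$E\|M\|^2\lesssim 1/m,\qquad E|e|\lesssim1,\qquad E|S|^2\lesssim m+|dL|^2 .$$
Given everything but $Z$, the vectors $(I+M)(S+e+\sigma Z)$ and $S+\sigma Z$ are normal. The distance between their laws is $O\{\|M\|+(\|M\|\,|S|+|e|)/\sigma\}$, which has expectation $\lesssim\epsilon+(1+\epsilon|dL|)/\sigma$. The first vector is $\bar J/2$ times the increment, and the second is $dq_X$. □

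Conditions (A1)–(A4) are in force from now on. Call $\theta\in K$ *high* if $L(\theta)\ge\sup_{K'}L-\kappa^2$. The next proposition takes the place of concavity of $L$.

*Proposition 2.* The points that are not high have negligible $\pi$-mass. At a high point choose centred affine coordinates $z$ in which $\bar J=I$ and $-d^2L=\Lambda=\operatorname{diag}(\lambda_i)$, and let $s=dL$ in these coordinates. Then $\lambda_i\le1-\kappa^{-2}$ and
$$|s_i|y-\lambda_iy^2/2\lesssim1\qquad(0\le y\le m^{1/6}). \tag{4}$$
In particular $|s|\lesssim1$ and $-\lambda_i\lesssim m^{-1/3}$.

*Proof.* Since $|dL|\le\kappa m$, we have $L\ge\sup_{K'}L-2$ on a subset of $K'$ whose volume is at least a constant times $(\kappa m)^{-k}$. The set $K$ has volume $O(\kappa^k)$, and in case II $\det J$ varies by a factor of at most $\kappa^{2k}$ on $K'$. The points of $K$ that are not high therefore have mass at most a power of $m$ times $e^{-\kappa^2}$.

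The bound on $\lambda_i$ follows from $V\ge\kappa^{-2}\bar J$. In the $z$-coordinates the third derivatives of $L$ are $O^*(\epsilon)$. A move of length $y\le m^{1/6}$ along an axis stays in $K'$ and cannot raise $L$ by more than $\kappa^2$. Taylor's theorem gives inequality (4), and the last two claims follow on taking $y=1$ and $y=m^{1/6}$. □

Let $\Pi$ be the joint law of $\theta\sim\pi$ and an imputation $X$ drawn given $\theta$. Under $\Pi$, the conditional law $\pi_x$ of $\theta$ given $X=x$ has density proportional to $e^{q_x}$ in cases I and III, and to $e^{q_x}\det J$ in case II. Let $F_x$ be the update map (1) or (2). We write $\mu(h)$ for the integral of $h$ with respect to $\mu$. All test functions below are bounded by an absolute constant.

*Proposition 3.* Outside a set of negligible probability, $x$ is *regular* in the following sense. The function $q_x$ has a maximum point $\hat\theta_x$, and the eigenvalues of $J_x(\hat\theta_x)$ lie between $m/2\kappa$ and $2\kappa m$. In the coordinates $u=J_x(\hat\theta_x)^{1/2}(\theta-\hat\theta_x)$ there are a ball $B_x$ about 0, of radius $\lesssim1$, and a function $W_x$ with these properties:

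(a) $B_x$ contains a high point, $\pi_x(B_x)=1-\eta$, and $\pi_x$ is within distance $\lesssim\epsilon$ of the standard normal law $\Phi$;

(b) $|W_x|\le w$ for a constant $w\lesssim\epsilon$, and
$$\pi_x(h\circ F_x)=\pi_x(h)+\pi_x(W_xh)+\eta; \tag{5}$$

(c) in cases II and III, $W_x$ is within $O^*(\epsilon^2)$ in $L^2(\Phi)$ of a linear combination $\phi_x$ of Hermite polynomials of degree exactly 3, whose norm is $\lesssim\epsilon$.

*Proof.* Call $(\theta,x)$ good if $\theta$ is high and the bounds in condition (A2) hold. Bad pairs have negligible probability. By Markov's inequality, for all $x$ outside a negligible set, they also have negligible probability under $\pi_x$. Fix such an $x$.

At a good pair $|dq_x(\theta)|\lesssim\sqrt m$ by proposition 2. Moreover the eigenvalues of $J_x$ lie between $m/2\kappa$ and $2\kappa m$ within distance $\kappa^{-3}$ of $\theta$. Hence the unique maximum point $\hat\theta_x$ exists and is within $O^*(\epsilon)$ of $\theta$. All good $\theta$ therefore satisfy $|u|\le\kappa^{C_0}$ for some $C_0\ge1$. Let $B_x$ have radius $2\kappa^{C_0}$.

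On the ball $2B_x$, up to additive constants,
$$q_x=-|u|^2/2+c(u)+O^*(\epsilon^2),\qquad \ln\det J_x=-\Delta c(u)+O^*(\epsilon^2).$$
Here $c$ is a cubic form with coefficients $O^*(\epsilon)$, and its Laplacian is linear, say $\Delta c(u)=\beta^*u$. The first expansion may be differentiated four times and the second twice, with remainders of the same order. Part (a) follows.

Let $\iota_2$ and $\iota_3$ be the indicators of cases II and III. Both updates commute with affine changes of coordinates. Using $d^2c(u)\,u=2\,dc(u)$, we find that
$$F_x(u)=-u-2\,dc(u)+2\iota_3\beta+O^*(\epsilon^2),\qquad dF_x(u)=-I-2\,d^2c(u)+O^*(\epsilon^2).$$
Thus $F_x$ is injective on $2B_x$, its image contains $B_x$, and it maps $\frac12B_x$ into $B_x$. Put $u'=F_x(u)$. Because $u^*dc(u)=3c(u)$, the following hold up to $O^*(\epsilon^2)$:
$$|u'|^2/2=|u|^2/2+6c(u)-2\iota_3\beta^*u,\qquad c(u')=-c(u),\qquad \ln|\det dF_x(u)|=2\beta^*u .$$
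The log-density of $\pi_x$ is $-|u|^2/2+c(u)-\iota_2\beta^*u+O^*(\epsilon^2)$ plus a constant. Apart from negligible mass, the image of $\pi_x$ under $F_x$ therefore has a density relative to $\pi_x$ whose logarithm at $u'\in B_x$ is
$$8c(u)-2(1+\iota_2+\iota_3)\Delta c(u)+O^*(\epsilon^2). \tag{6}$$

Define $W_x$ to be this density minus 1 on $B_x$, and 0 elsewhere. This proves part (b). In cases II and III, expression (6) equals $-8(c-\frac12\Delta c)(u')+O^*(\epsilon^2)$. Passing from $c$ to $c-\frac12\Delta c$ replaces each cubic monomial by the corresponding Hermite polynomial, which proves part (c). □

Expression (6) explains the determinant in cases II and III. Any other multiple of $\ln\det J_x$ would leave a linear term, and a linear term acts as a change of prior.

We set $W_x=0$ for irregular $x$, and write $P$ for the transition operator of the algorithm. Taking $h=1$ in equation (5) gives $\pi_x(W_x)=\eta$. Averaging equation (5) over $x$ gives
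$$\pi(Ph)-\pi(h)=E\{\pi_X(W_Xh)\}+\eta . \tag{7}$$
Iteration of equation (7) shows that
$$\pi(P^jh)\le2\pi(h)+\eta\qquad(h\ge0,\ j\le m^{1/10}). \tag{8}$$

*Proposition 4.* Let $x$ be regular and $1\le b\le m^{1/10}$. There are an invertible affine map $A$ and a matrix $G$ with $\|G\|\lesssim b^{-1/2}$ having the following property. From every start $u\in B_x$, the law of $\theta^b$ is within distance $\lesssim bm^{-2/5}$ of the law of $A(Gu+Z)$, where $Z$ is standard normal.

*Proof.* Use the $z$-coordinates of proposition 2 at a high point of $B_x$. The start $z^0$ is $O^*(1)$, and it is an affine function of $u$ with linear part $O^*(1)$. We compare the algorithm with the linear chain
$$z^{j+1}=z^j+2(s-\Lambda z^j)+2(I-\Lambda)^{1/2}Z^j .$$

Consider one coordinate, and put $a=1-2\lambda$. Proposition 2 gives $|a|^j\le2$ for $j\le b$. Hence $\Sigma_j=\sum_{l<j}a^l$ satisfies $|\Sigma_j|\le2b$ and $|\lambda\Sigma_j|=|1-a^j|/2\le2$. Inequality (4) with $y=\sqrt b$ gives $|s|\le|\lambda|\sqrt b/2+O^*(b^{-1/2})$. Thus the mean $a^jz^0+2s\Sigma_j$ of $z^j$ is $O^*(\sqrt b)$, and its variance is $O(b)$. The linearized score $s-\lambda z^j$ has mean $a^j(s-\lambda z^0)=O^*(1)$ and variance $\lambda(1-a^{2j})=O(1)$.

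Outside a negligible event, the linear chain therefore visits only points with $|z|\lesssim\sqrt b$ and $|s-\Lambda z|\lesssim1$. Such points lie in $K'$, and at them
$$dL=s-\Lambda z+O^*(\epsilon b),\qquad \bar J=I+O^*(\epsilon\sqrt b),\qquad V=I-\Lambda+O^*(\epsilon\sqrt b).$$
Now $\epsilon b\le m^{-2/5}$ and $I-\Lambda\ge\kappa^{-2}I$. By condition (A3), the true and linear transitions from such a point are within distance $\lesssim m^{-2/5}$. Coupling them one step at a time gives the stated error.

Finally, the coefficient of $z^0$ in $z^b$ is $a^b$. The variance of $z^b$ is $4(1-\lambda)\sum_{l<b}a^{2l}$, which is positive and at least $\kappa^{-2}ba^{2b}$. Dividing each coordinate by its standard deviation produces $G$. □

For a test function $h$, let $v_b(h)=P^b(h^2)-(P^bh)^2$. This is the conditional variance of $h(\theta^b)$ given the start.

*Proposition 5.* There is an integer $b_0\lesssim1$ such that, for regular $x$ and $b_0\le b\le m^{1/10}$,
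$$\operatorname{var}_{\pi_x}(P^bh)\le4\pi_x\{v_b(h)\}+\eta, \tag{9}$$
$$|\pi_x(W_xP^bh)|\le\delta\,[\pi_x\{v_b(h)\}]^{1/2}+\eta . \tag{10}$$
Here $\delta\lesssim\epsilon$ in case I, and $\delta\lesssim\epsilon b^{-3/2}$ in cases II and III.

*Proof.* Let $\mu_1$ and $\mu_2$ be the $b$-step laws from two points of $B_x$. By proposition 4 their distance is $\lesssim b^{-1/2}+bm^{-2/5}$, which is at most $\frac12$ if $b_0$ is a sufficiently high power of $\kappa$. They then have a common component of mass at least $\frac12$. Integrating the inequality
$$\{\mu_1(h)-\mu_2(h)\}^2\le2\{h-\mu_1(h)\}^2+2\{h-\mu_2(h)\}^2$$
over this component gives $\{\mu_1(h)-\mu_2(h)\}^2\le4\operatorname{var}_{\mu_1}(h)+4\operatorname{var}_{\mu_2}(h)$. Averaging over two independent starts from $\pi_x$ proves inequality (9).

Now start the algorithm at $u\sim\pi_x$, and put $\psi(\theta^b)=E\{W_x(u)|\theta^b\}$. Then $|\psi|\le w$, $E\psi=\eta$ and $\pi_x(W_xP^bh)=E\{\psi(\theta^b)h(\theta^b)\}$. By inequality (9), $\operatorname{var}\{h(\theta^b)\}\le5\pi_x\{v_b(h)\}+\eta$. So inequality (10) holds with $\delta$ equal to $\sqrt5$ times any uniform bound on $y=(E\psi^2)^{1/2}$. In case I we use $y\le w$.

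In cases II and III, let $E_0$ denote expectation for the normal pair $(u,A(Gu+Z))$ with $u\sim\Phi$, and put $y_0=(E_0\psi^2)^{1/2}$. By propositions 3 and 4, the true and normal pairs are at a distance $\zeta\lesssim\epsilon+bm^{-2/5}\lesssim b^{-3}$. Therefore
$$y^2=E(W_x\psi)\le E_0(W_x\psi)+2w^2\zeta,\qquad y_0^2\le y^2+w^2\zeta .$$

We now use Mehler's formula (Lancaster, 1957). For a standard normal pair with correlation $r$, it states that the conditional expectation of the Hermite polynomial of degree $j$ in one variable is $r^j$ times the same polynomial in the other. A singular value decomposition of $G$ splits $(u,Gu+Z)$ into independent pairs with correlations at most $\|G\|$. Rotations preserve the span of the Hermite polynomials of degree 3. Hence conditioning on $Gu+Z$ multiplies the norm of $\phi_x$ by at most $\|G\|^3$. Part (c) of proposition 3 gives
$$E_0(W_x\psi)\lesssim(\epsilon b^{-3/2}+\epsilon^2)y_0\lesssim\epsilon b^{-3/2}y_0 .$$
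The last two displays imply that $y\lesssim\epsilon b^{-3/2}$. □

## 4. GLOBAL CONVERGENCE OF ALGORITHM

Norms of functions, variances and standard deviations now refer to $\Pi$. Define
$$\mathcal E(g)=E\{\operatorname{var}(g|X)\},\qquad \Gamma(g)=[E\{\pi_X(W_Xg)^2\}]^{1/2}.$$
The first is the Dirichlet form of exact data augmentation (Liu *et al.*, 1994). The second controls the error in equation (7), and it satisfies
$$\Gamma(g)\le w\|g\|,\qquad \Gamma(g)\le w\,\mathcal E(g)^{1/2}+\eta .$$
We first show that $\tau$ bounds the relaxation time of data augmentation. A related bound for the proximal sampler appears in Chen *et al.* (2022).

*Proposition 6.* Every bounded $g(\theta)$ satisfies $\operatorname{var}(g)\lesssim\tau\,\mathcal E(g)+\eta$.

*Proof.* Put $\bar g(X)=\pi_X(g)$ and $\tilde g(\theta)=E(\bar g|\theta)$. Then
$$\operatorname{var}(g)=\mathcal E(g)+E\{\operatorname{var}(\bar g|\theta)\}+\operatorname{var}(\tilde g).$$
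The middle term is at most $E(\bar g-g)^2=\mathcal E(g)$. Since $d\tilde g=\operatorname{cov}(dq_X,\bar g|\theta)$, we have $|d\tilde g|^2\le\|V\|\operatorname{var}(\bar g|\theta)$. On $K$, $\|V\|\le2\kappa m$. Condition (A4) therefore gives $\operatorname{var}(\tilde g)\le2\kappa m\rho\,\mathcal E(g)+\eta$. □

*Proposition 7* (convergence to the posterior). Assume conditions (A1)–(A4) in case I, II or III, and put $\tau=1+m\rho$. Fix $D>0$, and suppose that the law of $\theta^0$ has density at most $m^D$ relative to $\pi$. There is a constant $C$, depending only on $k$, such that for all large $m$
$$\|\operatorname{law}(\theta^n)-\pi\|\le\kappa^C\tau^{\alpha}m^{-1/2}\qquad\text{whenever }\kappa^C\tau\le n\le m^D .$$
The exponent $\alpha$ is $1/2$ in case I and $5/12$ in cases II and III.

*Proof.* We study blocks of $N=\lceil\kappa^{C_1}\tau\rceil$ iterations, where $C_1$ is chosen below. Take $b=b_0$ in case I and $b=\lceil b_0\tau^{1/12}\rceil$ otherwise. With $\delta$ from proposition 5,
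$$\gamma=bw+2\delta(bN)^{1/2}\lesssim\epsilon\tau^\alpha .$$
The constant $C$ is chosen last, and the claim is trivial if its right-hand side exceeds 1. We may therefore assume that $\gamma\le1/22$, that $b\le m^{1/10}$ and that $\tau\le m^{6/5}$.

Let $h$ take values in an interval of length 1. For the moment centre it so that $\pi(h)=0$. Put $h_n=P^nh$ and
$$\mathcal D_n=\pi\{P(h_n^2)-h_{n+1}^2\}\ge0,\qquad S=\sum_{n<N}\mathcal D_n,\qquad M=\max\Big(S^{1/2},\ \max_{n\le N}\|h_n\|\Big).$$
We have the telescoping identity
$$v_b(h_n)=\sum_{j<b}P^{b-1-j}\{P(h_{n+j}^2)-h_{n+j+1}^2\}.$$
Together with inequality (8), it gives $\pi\{v_b(h_n)\}\le2\sum_{j<b}\mathcal D_{n+j}+\eta$, and likewise for $b_0$. Averaging inequalities (9) and (10) over $x$ yields
$$\mathcal E(h_{n+b_0})\le8\sum_{j<b_0}\mathcal D_{n+j}+\eta,\qquad \Gamma(h_{n+b})^2\le4\delta^2\sum_{j<b}\mathcal D_{n+j}+\eta . \tag{11}$$
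Now sum over $n$, using $\Gamma(h_n)\le wM$ for $n<b$ and the Cauchy–Schwarz inequality for the other terms. The result is
$$\sum_{b_0\le n\le N}\mathcal E(h_n)\le8b_0M^2+\eta,\qquad \sum_{n<N}\Gamma(h_n)\le\gamma M+\eta . \tag{12}$$

Next we bound $M$. Equation (7) applied to $h_n^2$ reads
$$\|h_{n+1}\|^2+\mathcal D_n-\|h_n\|^2=E\{\pi_X(W_Xh_n^2)\}+\eta . \tag{13}$$
For $n<b_0$ the right-hand side is at most $wM^2+\eta$. For larger $n$, put $\bar h=\pi_X(h_n)$ and write
$$h_n^2=2\bar hh_n-\bar h^2+(h_n-\bar h)^2 .$$
Because $\pi_x(W_x)=\eta$, the right-hand side of equation (13) is at most $2M\Gamma(h_n)+w\,\mathcal E(h_n)+\eta$. Summing from 0 up to any $n<N$ and using inequalities (12), we obtain
$$M^2\le\|h\|^2+(9b_0w+2\gamma)M^2+\eta .$$
Since $b_0w\le\gamma\le1/22$, it follows that $M^2\le2\|h\|^2+\eta$.

By equation (7), $|\pi(h_{n+1})-\pi(h_n)|\le\Gamma(h_n)+\eta$. Removing the centring, we conclude that for $n\le N$
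$$\operatorname{var}(h_n)\le2\operatorname{var}(h)+\eta,\qquad |\pi(h_n)-\pi(h)|\le2\gamma\operatorname{sd}(h)+\eta . \tag{14}$$

Proposition 6 and inequalities (12) give
$$\sum_{b_0\le n\le N}\operatorname{var}(h_n)\lesssim\tau\operatorname{var}(h)+\eta,$$
where the implied constant does not depend on $C_1$. If $C_1$ is sufficiently large, some $n\le N$ therefore has $\operatorname{var}(h_n)\le\operatorname{var}(h)/8+\eta$. Applying inequalities (14) to this $h_n$ shows that
$$\operatorname{sd}(h_N)\le\tfrac12\operatorname{sd}(h)+\eta . \tag{15}$$

Finally let $h$ be the indicator of an event, and apply inequalities (14) and (15) block by block. The standard deviation halves in each block, so the changes in the mean are dominated by a geometric series. For $n\le m^D$,
$$|\pi(h_n)-\pi(h)|\le4\gamma+\eta,\qquad \operatorname{sd}(h_n)\le2^{1-\lfloor n/N\rfloor}+\eta .$$
If $\nu$ is the initial law, then $|\nu(h_n)-\pi(h_n)|\le m^D\operatorname{sd}(h_n)$. This is negligible once $n\ge\kappa^2N$. Hence $|\nu(h_n)-\pi(h)|\le4\gamma+\eta$, uniformly over events. □

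The requirement on the start is weak. Take any point of $K$ at which $L$ is within $O(\ln m)$ of $\sup_KL$. The uniform law on the ball of radius $1/m$ about that point qualifies for some $D$. Note also that an imputation drawn given $\theta^n$ is within the same distance of the posterior predictive law. The imputations are therefore approximately proper.

Exact imputation may itself call for an inner iteration. The next proposition removes it. Let $T_\theta$ be a Markov kernel that preserves the conditional law of $X$ given $\theta$. Draw $X^{n+1}$ from $T_{\theta^n}(X^n,\cdot)$, and set $\theta^{n+1}=F_{X^{n+1}}(\theta^n)$.

*Proposition 8* (one sweep suffices). Assume conditions (A1)–(A4), which still refer to exact imputation. Suppose that, for $\theta\in K$, the operator $T_\theta$ has $L^2$-norm at most $1-1/\kappa$ on functions of conditional mean 0. Suppose also that the law of $(\theta^0,X^0)$ has density at most $m^D$ relative to $\Pi$. Then, for some $C$ depending only on $k$ and all large $m$,
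$$\|\operatorname{law}(\theta^n,X^n)-\Pi\|\le\kappa^C(\tau/m)^{1/2}\qquad\text{whenever }\kappa^C\tau\le n\le m^D .$$

*Proof.* For functions of the pair, write $Fg(\theta,x)=g(F_x(\theta),x)$ and $Pg=E(Fg|\theta)$. This extends the earlier meaning of $P$. The new chain has operator $TF$. Put
$$h_n=(TF)^nh,\qquad \mathcal D_n=\|Fh_n\|^2-\|h_{n+1}\|^2,\qquad \mathcal S(g)=\|Fg-Pg\| .$$
Equation (5) holds for each $x$ separately, and $T$ preserves $\Pi$. Hence equation (13) and the bound on the change in the mean remain valid. Also $\|Pg\|^2\le\|Fg\|^2\le(1+w)\|g\|^2+\eta$.

The function $h_{n+1}-Ph_n=T(Fh_n-Ph_n)$ has conditional mean 0 given $\theta$. Consequently
$$\mathcal D_n=\mathcal S(h_n)^2-\|h_{n+1}-Ph_n\|^2 .$$
The assumption on $T$ now gives
$$\|h_{n+1}-Ph_n\|^2\le\mathcal S(h_n)^2\le\kappa\mathcal D_n+\eta .$$

Let $\mathcal D'_n=\sum_{j\le b_0}\mathcal D_{n+j}$. Telescoping shows that $\|h_{n+j}-P^jh_n\|^2\lesssim\mathcal D'_n+\eta$ for $j\le b_0+1$. Since $\mathcal S$ is a seminorm with $\mathcal S(g)\le2\|g\|+\eta$, we also have $\mathcal S(P^jh_n)^2\lesssim\mathcal D'_n+\eta$ for $j\le b_0$. The first of inequalities (11), applied to the function $Ph_n$ of $\theta$ alone, gives
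$$\mathcal E(P^{b_0+1}h_n)\le8\sum_{j=1}^{b_0}\mathcal S(P^jh_n)^2+\eta\lesssim\mathcal D'_n+\eta .$$

Proposition 6 and the triangle inequality now yield, for $g=h_{n+b_0+1}$,
$$\mathcal E(g)\lesssim\mathcal D'_n+\eta,\qquad \Gamma(g)^2\lesssim\epsilon^2\mathcal D'_n+\eta,\qquad \operatorname{var}(g)\lesssim\tau\mathcal D'_n+\eta .$$
These replace inequalities (11) and proposition 6, with $b=b_0+1$, $\delta\lesssim\epsilon$ and constants enlarged by powers of $\kappa$. The rest of the proof of proposition 7 applies as in case I. □

A sweep that updates conditionally independent cases separately has, on functions of mean 0, the largest of the norms of its factors. The assumption on $T_\theta$ can thus be checked one case at a time.

We return to the example of Section 2.3. If the sets $S_i$ are an independent sample generated from an interior point $p^0$ under the stated likelihood, then $\max L_0-L_0(p^0)$ is bounded in probability. This motivates the hypothesis below.

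*Proposition 9.* In Section 2.3, suppose that $L_0(p^0)\ge\max L_0-c_0$ for a fixed interior point $p^0$ and a constant $c_0$. Let $\sigma$ be a sufficiently high power of $\ln m$, and start update (1) as in proposition 7. There is a constant $C$ such that the distance between the law of $p(\theta^n)$ and the posterior $\pi_0$ under the uniform prior tends to 0, uniformly for $m(\ln m)^C\le n\le m^D$.

*Proof.* We are in case II. Let $\mathcal I(\theta)$ be the information in one complete case, and put $p_{\min}=\min_jp_j$. Then
$$J=2m\mathcal I+\sigma^2I-d^2R,\qquad V\ge m\mathcal I\ge\frac{mp_{\min}}{k+1}I,\qquad dp=\det\mathcal I\,d\theta .$$
The penalty $R$ is concave both in $\theta$ and in $p$. Take $K=\{p_{\min}\ge(\ln m)^{-3}\}$, and let $\kappa$ be a power of $\ln m$. Condition (A1) is immediate, condition (A2) follows from Hoeffding's inequality and normal tail bounds, and condition (A3) follows from proposition 1(ii).

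In the coordinates $p$, the target has density proportional to $e^{L_0+R}\chi$, where $\chi=\det J/\det(2m\mathcal I)$. We have $1\le\chi=O(p_{\min}^{-2k})$ everywhere, and $\chi\to1$ uniformly on $K$. Thus $e^R\chi$ is negligible off $K$. On the other hand, $L_0\ge L_0(p^0)-2$ on the image of the simplex under $p\mapsto(1-1/m)p^0+p/m$. The normalizing constant is therefore at least a constant times $m^{-k}e^{\max L_0}$, and $\pi(U\setminus K)$ is negligible.

In the coordinates $p$, the set $K$ is convex, and on it the target is within a factor of 2 of a log-concave law. Since $\|\mathcal I^{-1}\|\lesssim1$ on $K$, Bobkov's bound gives $\rho\lesssim1$. By proposition 7, the iterates are within $O^*(m^{-1/12})$ of $\pi$.

It remains to compare $\pi$ with $\pi_0$. For $0\le a\le\frac12$, concavity shows that the map $p\mapsto(1-a)p+ap^0$ lowers $L_0$ by at most $c_0$. Its Jacobian is at least $2^{-k}$. Hence
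$$\pi_0(ap_j^0\le p_j\le ap_j^0+y)\ge2^{-k}e^{-c_0}\pi_0(p_j\le y).$$
For small $y$, a number of order $1/y$ of these slabs are disjoint. So $\pi_0(p_j\le y)=O(y)$, uniformly in $m$. It follows that $\pi_0(K)\to1$ and that $e^R\le1$ tends to 1 in $\pi_0$-probability. Thus $\|\pi-\pi_0\|\to0$. □

## 5. DISCUSSION

The bound $t<2$ in Lange's monotonicity theorem and the value $t=2$ in ours have a common origin. A doubled Newton step on a quadratic returns to the level set from which it started. For an optimizer this is the edge of stability. For a sampler it means that the complete data posterior is left intact, so that imputation can supply all the randomness. Under the conditions of proposition 8, one sweep and one Newton step per iteration then address all three difficulties listed in Section 1.

Noise is known to move an optimizer along a ridge of maxima (Katzenberger, 1991; Li *et al.*, 2022). The resulting drift generally depends on the covariance of the noise. In case II that covariance depends on how the data came to be missing, yet the implied prior factor $\det J$ does not. Proposition 9 verifies this down to the uniform prior for a class of unidentified models.

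Several limitations should be kept in mind. The bounds cover polynomially many iterations and say nothing about a stationary distribution. An unguarded Newton step may eventually leave the domain, and no such distribution need exist. The theory is informative only when $\tau$ is of smaller order than $m^{6/5}$, so well-separated modes must be treated one at a time by shrinking $U$. We do not claim that $5/12$ is the best exponent, and we have obtained it only for exact imputation. The algorithm runs with no added noise under proposition 1(i), but for discrete scores or a random Hessian we verify condition (A3) by means of a phantom observation.

Finally, the results are asymptotic, the powers of $\kappa$ are crude, and the gain in speed over data augmentation has been established only for the normal model. Whether the algorithm competes with exact samplers at realistic sample sizes is a question for numerical study.
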